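# Strict Complementarity without Convexity: A Parity Theorem for Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Call a square matrix *even* if all its principal minors of odd order vanish. Skew-symmetric matrices and the matrices of bimatrix games are even. For Linear Complementarity Problems (LCPs) with an even matrix we prove that every compact isolated set of solutions with nonzero index contains a strictly complementary solution, and that every box-constrained problem has one. The even matrices form the largest class with the second property that is closed under principal submatrices, Schur complements and sign changes of rows. The Goldman–Tucker theorem and Norde's theorem on bimatrix games thereby get a common proof.

A pivoting method on chains of faces puts the search for such a solution in PPAD, provided Lemke's secondary rays are excluded. It follows that finding a quasi-strict equilibrium is PPAD-complete for bimatrix games, for two-player extensive games with perfect recall, and for polymatrix games on bipartite graphs. For bipartite matrices and integral data we also round sufficiently accurate approximate centers in $\mathcal O(n^3)$ operations. A nonlinear version of this rounding shows that all finite games on a graph have quasi-strict equilibria if and only if the graph is bipartite.

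**Key words:** *linear complementarity problems, strict complementarity, optimal partition, rounding procedure, quasi-strict equilibrium, PPAD.*

**AMS Subject Classification:** 90C33, 91A05, 68Q17

## 1 Introduction

For $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$ we consider

$$(LCP)\qquad s=Mx+q,\quad x\ge0,\quad s\ge0,\quad xs=0,$$

where the product is taken coordinatewise. A solution is *strictly complementary* if $x+s>0$.

Two theorems guarantee such a solution without any nondegeneracy assumption. Goldman and Tucker [9] proved one for linear optimization, where $M$ is skew-symmetric. Norde [18] proved the other for bimatrix games: every such game has an equilibrium that is *quasi-strict* in the sense of Harsanyi [10], meaning that every pure best reply has positive probability. The first theorem rests on convex duality, whereas the solution set in the second need not even be connected. Convexity is not sufficient either, as $M=(1)$, $q=0$ shows.

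For $P_*(\kappa)$ matrices the failure of strict complementarity is well understood. The indices split into the *optimal partition* $(B,N,T)$, according to whether $x_i$, $s_i$ or neither can be positive in a solution. Illés, Peng, Roos and Terlaky [12] gave explicit bounds showing that on the central path $x_i$ has order $1$, $\mu$ or $\sqrt\mu$ in these three cases. They used the bounds to round an approximate center to a maximally complementary solution. Berkelaar et al. [4] find the same partition by pivoting. Recent work [8, 16] improves the dependence of interior point methods on $\kappa$.

On the side of games, finding an equilibrium of a bimatrix game is PPAD-complete [6], and so is finding a proper one [22]. Brandt and Fischer [5] compute quasi-strict equilibria of zero-sum games by linear optimization, and show that deciding their existence is NP-complete with more than two players. To our knowledge, membership in PPAD has not been established for quasi-strict equilibria of bimatrix games.

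We ask which property of $M$ is responsible for the class $T$. The answer is parity. We attach a partition $(B,N,T)$ to certain chains of faces of the feasible region, for an arbitrary matrix. If $T\ne\emptyset$, then $M$ has two nonzero principal minors of the same sign whose orders have different parity (Theorem 3.1). This has the following consequences.

1. If all odd principal minors vanish, then each compact isolated set of solutions of nonzero index contains a strictly complementary solution (Theorem 4.1), and each box-constrained problem has one. Among classes closed under three standard operations, the hypothesis cannot be weakened for box-constrained problems (Theorem 5.2).
2. For arbitrary rational data, finding a strictly complementary solution, such a pair of minors, or a secondary ray is in PPAD (Theorem 4.2).
3. Finding a quasi-strict equilibrium is PPAD-complete for polymatrix games on bipartite graphs with polytopes as strategy sets, in particular for bimatrix games (Theorem 5.3).

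Several ingredients are borrowed. The relation between orders of magnitude and chains of faces is that of the positive Bergman complex [3], and logarithmic limits of central paths were used in [2]. The pivoting method combines Lemke's artificial variable [15] with Scarf's vector labels [20], and is oriented in the manner of Shapley [21]. Odd cycles also account for half-integral values in matching theory, for instance in the application of Scarf's lemma in [1].

Section 2 fixes the tools. Section 3 contains the parity argument, and Section 4 gives two ways to produce the chains it needs. Section 5 derives the existence and complexity results. Section 6 treats the bipartite case by a direct rounding, which extends to nonlinear problems.

We write $I=\{1,\dots,n\}$, $e$ for the all-one vector and $E$ for the identity matrix. For $J\subseteq I$ we put $m(J)=\det M_{JJ}$, with $m(\emptyset)=1$. Powers and minima of vectors are coordinatewise.

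## 2 Preliminaries

The matrix $M$ is *even* if $m(J)=0$ whenever $|J|$ is odd. An *odd pair* consists of sets $J,J'\subseteq I$ with

$$|J|+|J'|\ \text{odd},\qquad m(J)\,m(J')>0 .$$

An even matrix has no odd pair. We call $M$ *bipartite* if $I$ has a partition $I_1\cup I_2$ with $M_{I_1I_1}=0$ and $M_{I_2I_2}=0$.

**Lemma 2.1** *Skew-symmetric matrices and bipartite matrices are even. Evenness is preserved by taking principal submatrices and Schur complements of nonsingular principal submatrices, and by scaling rows.*

**Proof:** In the first case $-M=M^T$. In the second, $-M=DMD$ for a diagonal matrix $D$ with diagonal entries $\pm1$. Both identities give $m(J)=(-1)^{|J|}m(J)$.

If $M$ is even and $m(J)\neq0$, then $|J|$ is even, and the principal minors of the Schur complement are $m(J\cup L)/m(J)$ for $L\subseteq I\setminus J$. The remaining assertions are immediate. □

Let

$$P=\{(x,s)\ge0:\ s=Mx+q\}.$$

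Faces are always nonempty. For a face $F$, let $\chi_i(F)\in\{0,1,2\}$ count how many of $x_i,s_i$ vanish identically on $F$. Then $F$ consists of solutions if and only if $\chi(F)\ge e$. Its relative interior consists of strictly complementary solutions if and only if $\chi(F)=e$. Note that $F\subseteq G$ implies $\chi(F)\ge\chi(G)$.

We fix a small perturbation of $e$:

$$K=2^n n!,\qquad \delta=\frac1{10K},\qquad \omega_i=1+\delta^i\quad(i\in I).$$

The number $K$ bounds the absolute value of every minor of an $n\times n$ matrix with entries in $\{0,1,2\}$, and

$$K\sum_{j\ge1}\delta^j\le\frac19. \tag{1}$$

**Lemma 2.2** *The vector $\omega$ is not in the span of fewer than $n$ vectors from $\{0,1,2\}^n$.*

**Proof:** Otherwise Cramer's rule gives a nonzero integral vector $a$ with $\|a\|_\infty\le K$ and $a^T\omega=0$. But

$$a^T\omega=e^Ta+a_1\delta+\dots+a_n\delta^n$$

has integral coefficients. By (1), its first nonzero term exceeds the sum of the later ones in absolute value. □

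We use Hoffman's theorem [11] in the following form. If setting the variables in a set $Z$ to zero defines a face $G$ of $P$, then there is a constant $\gamma$ with $\operatorname{dist}(z,G)\le\gamma\|z_Z\|_\infty$ for all $z\in P$.

A search problem is in PPAD [19] if it reduces in polynomial time to the following task. We are given a directed graph with in- and out-degrees at most one, whose nodes have polynomial length and whose arcs are computable in polynomial time. Given a source, we must find another node of total degree one.

## 3 The partition of a balanced flag

**Definition 3.1** *Suppose that $P$ contains a strictly positive point, so that $\dim P=n$. A* balanced flag *is a chain of faces $F_0\subset\dots\subset F_{n-1}$ with $\dim F_k=k$ and*

$$\omega=\sum_{k=0}^{n-1}\lambda_k\,\chi(F_k),\qquad\lambda\ge0. \tag{2}$$

By Lemma 2.2, all $\lambda_k$ are positive. In this section we fix a balanced flag, put $F_n=P$, and choose a point $p_k$ in the relative interior of each $F_k$.

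### 3.1 Three classes of variables

The *level* $\ell(z)\in\{0,\dots,n\}$ of a variable $z$ is the least $k$ for which $z$ does not vanish identically on $F_k$. Put $t_0=0$ and $t_k=\lambda_0+\dots+\lambda_{k-1}$. Then $t_0<t_1<\dots<t_n$, and (2) reads

$$t_{\ell(x_i)}+t_{\ell(s_i)}=\omega_i,\qquad i\in I. \tag{3}$$

The *level graph* has vertices $0,\dots,n$ and, for each $i\in I$, an edge joining $\ell(x_i)$ and $\ell(s_i)$. Loops and parallel edges are allowed. A loop is a cycle of length one.

**Lemma 3.1** *The component of the level graph containing $0$ is a tree. Every other component has exactly one cycle, and this cycle is odd.*

**Proof:** Write (3) as $Ht=\omega$, where $t=(t_1,\dots,t_n)$. The entries of $H$ lie in $\{0,1,2\}$, so $H$ is nonsingular by Lemma 2.2. The components split $H$ into diagonal blocks, and each block must be square.

Hence the component of $0$ has one edge fewer than it has vertices, and any other component has equally many edges and vertices. If one of the latter were bipartite, assigning $+1$ and $-1$ to its two sides would give a null vector of $H$. □

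Define $\bar t_k$ as follows. On the tree, $\bar t_k$ is $0$ or $1$ according as the distance from $k$ to $0$ is even or odd. On the other components, $\bar t_k=\frac12$. Then $H\bar t=e$, so Cramer's rule and (1) give

$$|t_k-\bar t_k|\le\frac19 . \tag{4}$$

Table 1 defines a partition $(B,N,T)$ of $I$.

| | $i\in B$ | $i\in N$ | $i\in T$ |
|---|---|---|---|
| $\bar t_{\ell(x_i)}$ | $0$ | $1$ | $1/2$ |
| $\bar t_{\ell(s_i)}$ | $1$ | $0$ | $1/2$ |

Table 1: The partition of a balanced flag.

**Lemma 3.2** *The flag contains a face in whose relative interior exactly the variables $x_B$ and $s_N$ are positive.*

**Proof:** Since $t_k$ increases with $k$, (4) shows that $\bar t_k$ is nondecreasing. Let $k^*$ be the last index with $\bar t_{k^*}=0$. We have $k^*<n$, because $H\bar t=e$. A variable is positive at $p_{k^*}$ precisely when its level is at most $k^*$, that is, when $\bar t$ vanishes at its level. □

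This face consists of solutions. We call it the *solution face* of the flag.

### 3.2 The class $T$ and parity

**Theorem 3.1** *If $T\neq\emptyset$, then $M$ has an odd pair $J,J'$ whose symmetric difference is contained in $T$. Hence, if $M$ has no odd pair, the relative interior of the solution face of every balanced flag consists of strictly complementary solutions.*

**Proof:** Orient the tree away from $0$, each cycle cyclically, and the remaining edges away from their cycle. By Lemma 3.1, every vertex $k\ge1$ is the head of exactly one edge. So the map $h$ that sends an edge to its head is a permutation of $I$.

The two ends of edge $i$ correspond to $x_i$ and $s_i$. Let $y_i$ be the variable at its head, choosing either one for a loop, and let $J=\{i:y_i=s_i\}$. As a function of $x$, the vector $y$ has a Jacobian $Y$ whose $i$-th row is that of $M$ for $i\in J$ and that of $E$ otherwise. Thus $\det Y=m(J)$.

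Let $V$ have as columns the $x$-parts of $p_1-p_0,\dots,p_n-p_0$. Since $y_i(p_0)=0$, we have $(YV)_{ik}=y_i(p_k)$. This entry is zero for $k<h(i)$ and positive for $k=h(i)$. After its rows are sorted by $h$, the matrix $YV$ is therefore triangular with positive diagonal. Consequently

$$\operatorname{sgn}(h)\,m(J)\det V>0. \tag{5}$$

The set $T$ consists of the edges outside the tree. If it is nonempty, it contains a cycle of odd length $r$. Reverse this cycle; for a loop, select the other variable. The new set $J'$ differs from $J$ exactly in the $r$ edges of the cycle. The new permutation differs from $h$ by an $r$-cycle, so it has the same sign.

The matrix $V$ has not changed. Applying (5) to both orientations gives $m(J)m(J')>0$. □

### 3.3 Relation to the optimal partition

The next result is not needed later. It shows that Table 1 extends the three orders of magnitude in [12].

**Proposition 3.1** *If $M$ is a $P_*(\kappa)$ matrix, then the partition of every balanced flag is the optimal partition.*

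**Proof:** For small $\epsilon>0$, the point

$$(x,s)=p_0+\sum_{k=1}^n\epsilon^{t_k}(p_k-p_0)$$

lies in $P$, and each variable of level $k$ is $\Theta(\epsilon^{t_k})$. By (3), $x^Ts=\mathcal O(\epsilon)$. For a feasible point and any solution $(\bar x,\bar s)$, the $P_*(\kappa)$ property gives

$$x^T\bar s+s^T\bar x\le(1+4\kappa)x^Ts;$$

see the proofs of Theorem 3.1 and Lemma 4.1 in the report version of [12]. Thus $\bar s_i>0$ forces $t_{\ell(x_i)}\ge1$, and then $i\in N$ by (4). Similarly, $\bar x_i>0$ forces $i\in B$. Lemma 3.2 gives the converse inclusions. □

## 4 Finding a balanced flag

### 4.1 Flags from weighted centers

Let $\Omega\subset\mathbb R^n$ be bounded and open, with no solution $x$ on its boundary. The set $C$ of solutions in $\Omega$ is a *compact isolated set of solutions*. Its *index* is the Brouwer degree at $0$ of $x\mapsto\min(x,Mx+q)$ on $\Omega$; see [7] for degree theory of LCPs.

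**Theorem 4.1** *Let $M$ be arbitrary. Every compact isolated set $C$ of solutions with nonzero index contains the solution face of a balanced flag. If $M$ has no odd pair, in particular if $M$ is even, then $C$ contains a strictly complementary solution.*

**Proof:** For $w>0$ and $s=Mx+q$, consider the standard smoothing (see [13])

$$\tfrac12\Big(x+s-\big((x-s)^2+4w\big)^{1/2}\Big).$$

It differs from $\min(x,s)$ by at most $w^{1/2}$, and it vanishes exactly when $x,s>0$ and $xs=w$. The degree is stable under small uniform perturbations. So for every small $\epsilon>0$ there is a strictly positive $z^\epsilon=(x^\epsilon,s^\epsilon)\in P$ with

$$x^\epsilon\in\Omega,\qquad x_i^\epsilon s_i^\epsilon=\epsilon^{\omega_i}\quad(i\in I).$$

These points are bounded. Along a suitable sequence $\epsilon\to0$ they converge to a solution $\bar z$ in $C$, and each variable $z_j$ has an exponent

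$$\alpha(z_j)=\lim\frac{\log z_j^\epsilon}{\log\epsilon}\ge0,\qquad \alpha(x_i)+\alpha(s_i)=\omega_i .$$

For $\tau\ge0$, let $Z_\tau$ be the set of variables with exponent greater than $\tau$. They vanish at $\bar z$, so setting them to zero defines a face $G_\tau$ containing $\bar z$.

By Hoffman's theorem, $z^\epsilon$ can be rounded to a point of $G_\tau$ by a change of size $\mathcal O(\epsilon^{\tau'})$, for some $\tau'>\tau$. Every variable outside $Z_\tau$ is at least $\epsilon^{\tau+o(1)}$ and so remains positive. Thus $Z_\tau$ is exactly the set of variables that vanish on $G_\tau$. It follows that

$$\omega=\int_0^\infty\chi(G_\tau)\,d\tau .$$

The proper faces among the $G_\tau$ form a chain. By Lemma 2.2 it has $n$ members, so it is a balanced flag. Its solution face is a convex set of solutions containing $\bar z$, and therefore lies in $C$. Now apply Theorem 3.1. □

### 4.2 Flags by pivoting, and their complexity

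The preceding proof passes to a limit. To obtain a finite method, we work with the faces themselves.

Choose $d\ge0$ such that $q_i>0$ whenever $d_i=0$, and let

$$P'=\{(x,s,\theta)\ge0:\ s=Mx+q+\theta d\}.$$

Taking $x>0$ small and $\theta$ large shows that $P'$ has a strictly positive point. It is a pointed polyhedron of dimension $n+1$. We define $\chi$ on its faces as before, ignoring $\theta$.

The face $R$ given by $x=0$ is an unbounded edge. A *secondary ray* is any other unbounded edge $F$ with $\chi(F)\ge e$. This includes edges on which $\theta=0$.

**Theorem 4.2** *For all $M$ and $q$, and $d$ as above, at least one of the following exists:*

*(a) a strictly complementary solution;*

*(b) a solution together with an odd pair $J,J'$, such that $x_i=s_i=0$ on the symmetric difference of $J$ and $J'$;*

*(c) a secondary ray.*

*For rational data, the problem of finding one of them is in PPAD.*

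**Proof:** A *door* is a chain of $n$ proper faces of $P'$ whose vectors $\chi$ contain $\omega$ in their conic hull. By Lemma 2.2, these vectors are independent and the coefficients are positive. A *room* is a chain $F_0\subset\dots\subset F_n$, with $\dim F_k=k$, that contains a door. Consider the finite graph in which each room is joined to its doors.

*The degree of a room.* The matrix $W=(\chi(F_0),\dots,\chi(F_n))$ has rank $n$. Starting from the coefficients of a door, the missing coefficient can be increased. Hence $\{\lambda\ge0:W\lambda=\omega\}$ is a segment of positive length or a half-line. By Lemma 2.2 each endpoint has exactly one zero coordinate, so the endpoints correspond to the doors.

Since $W\ge0$, the set is a half-line if and only if $W$ has a zero column. This means that $\chi(F_n)=0$. In that case $\theta$ is the only variable that vanishes on the facet $F_n$. So $F_n=P\times\{0\}$, and $F_0,\dots,F_{n-1}$ is a balanced flag. Call such a room *terminal*. Terminal rooms have one door, and all other rooms have two.

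*The degree of a door.* A door omits one dimension $k\in\{0,\dots,n\}$. Put $F_{n+1}=P'$. If $k\ge1$, exactly two faces lie strictly between $F_{k-1}$ and $F_{k+1}$, so the door belongs to two rooms.

If $k=0$, it belongs to one room for each vertex of the edge $F_1$. Since $\omega>0$, we have $\chi(F_1)\ge e$. So a door has degree one precisely when its smallest face is $R$ or a secondary ray. Otherwise it has degree two.

*The starting door.* In the relative interior of $R$ we have $s>0$ and $\theta>0$. The faces containing $R$ are therefore given by $x_J=0$, $J\subseteq I$, and their vectors $\chi$ are the indicator vectors of the sets $J$. Since $\omega_1>\dots>\omega_n>0$, exactly one door has smallest face $R$. It is given by the sets $\{1,\dots,j\}$, $j=n,\dots,1$.

The path starting at this door ends at another node of degree one. Every such node yields a secondary ray or a balanced flag. In the latter case, Lemma 3.2 and Theorem 3.1 give (a) or (b).

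*Orientation.* For a room, choose $p_k$ in the relative interior of $F_k$, and put

$$\sigma=\operatorname{sgn}\det(p_1-p_0,\dots,p_{n+1}-p_0),$$

using the coordinates $(x,\theta)$. The determinant never vanishes, so $\sigma$ does not depend on the points chosen.

Two rooms sharing a door have opposite $\sigma$. If they differ in $F_0$, this holds because $p_1$ lies between the two vertices. Suppose that they differ in $F_k$, where $k\ge1$, with corresponding points $p_k$ and $p_k'$. Modulo the directions of $F_{k-1}$, the vector $p_{k+1}-p_0$ is a positive combination of $p_k-p_0$ and $p'_k-p_0$. Exchanging $p_k$ for $p'_k$ therefore changes the sign.

Let $\nu_k$ be $(-1)^k$ times the determinant of $W$ without column $k$. The vector $\nu$ spans the null space of $W$. If a room has two doors, omitting $k$ and $l$, then $\nu_k\nu_l<0$, because $\lambda_k$ increases along the segment while $\lambda_l$ decreases. Two rooms sharing a door have the same $k$ and the same $\nu_k$.

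Direct an edge from the room to the door if $\sigma\nu_k>0$, and in the opposite direction otherwise. Every node of degree two then has one incoming and one outgoing arc. After reversing all arcs if necessary, the starting door is a source.

*Computation.* Encode a face by the set of variables that vanish on it. Linear optimization finds in polynomial time whether a set is such an encoding, and gives the dimension and a relative interior point of the face. The facets of a face are found by setting one more variable to zero. The vector $\omega$ has polynomial length. Hence nodes can be recognized, and their arcs computed, in polynomial time. The constructions of Section 3 are polynomial as well. □

## 5 Strictly complementary solutions

### 5.1 Problems without secondary rays

Secondary rays are excluded by the usual arguments for Lemke's method [7]. We repeat them because our definition also counts rays with $\theta=0$. Recall that $M$ is *copositive* if $u^TMu\ge0$ for all $u\ge0$.

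**Theorem 5.1** *Suppose that $M$ has no odd pair and that one of the following holds.*

*(i) $M$ is copositive, and $q^Tu>0$ for all $u\ne0$ with $u\ge0$, $Mu\ge0$ and $u^TMu=0$.*

*(ii) The data have the form*

$$M=\begin{pmatrix}Q&A^T\\-A&0\end{pmatrix},\qquad q=\begin{pmatrix}c\\ b\end{pmatrix}, \tag{6}$$

*where $b>0$ and $\{y\ge0:Ay\le b\}$ is bounded.*

*Then (LCP) has a strictly complementary solution. For rational data, finding one is in PPAD.*

**Proof:** By Theorem 4.2 it suffices to exclude secondary rays. Let an unbounded edge with $\chi\ge e$ start at $(x,s,\theta)$ and have direction $(x',s',\theta')$. Then $xs'=x's=x's'=0$. We show that the edge is $R$.

(i) Take $d=e$. If $x'=0$, then $s'=\theta'e>0$. Hence $x=0$ and the edge is $R$.

Otherwise, $0=x'^TMx'+\theta'e^Tx'$ gives $\theta'=0$ and $x'^TMx'=0$. Since $Mx'=s'\ge0$, we have $q^Tx'>0$. Also, $x'$ minimizes the quadratic form on the orthant, so $(M+M^T)x'\ge0$. This yields the contradiction

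$$0=x'^Ts+x^Ts'=x^T(M+M^T)x'+q^Tx'+\theta e^Tx'>0 .$$

(ii) Take $d=(e,0)$ and write $x=(y,u)$. Boundedness gives $y'=0$. Complementarity gives $y^T(A^Tu'+\theta'e)=0$ and $u'^T(b-Ay)=0$. Adding these equations, we get

$$b^Tu'+\theta'e^Ty=0 .$$

Thus $u'=0$, so $\theta'>0$ and $y=0$. Now $b-Ay>0$ forces $u=0$, and the edge is $R$. □

### 5.2 The largest class

The *box-constrained problem* with matrix $Q$ is (6) with $A=E$ and $b>0$:

$$0\le y\le b,\quad u\ge0,\quad r=Qy+c+u\ge0,\quad yr=0,\quad u(b-y)=0. \tag{7}$$

**Theorem 5.2** *If $Q$ is even, then (7) has a strictly complementary solution for all $c$ and all $b>0$. Conversely, suppose that all matrices in some class have this property, and that the class is closed under principal submatrices, Schur complements and sign changes of rows. Then all its members are even.*

**Proof:** Consider the principal minor of (6) that belongs to the variables $y_J,u_L$. It is zero unless $L\subseteq J$, and then it equals the principal minor of $Q$ on $J\setminus L$. As $|J|+|L|$ and $|J\setminus L|$ have the same parity, $M$ is even if $Q$ is. So Theorem 5.1 applies.

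For the converse, let $Q$ be a member of smallest order $n$ that is not even. Then $n$ is odd and $\det Q\ne0$. Every proper nonempty principal minor vanishes. Indeed, a nonzero one of odd order gives a smaller counterexample directly, and one of even order gives a nonsingular Schur complement of odd order.

Take a shortest cycle in the directed graph of nonzero entries of $Q$. It has no chord, so its vertex set has a nonzero principal minor. Hence it passes through all $n$ indices. After renumbering and changing signs of rows, we have $(Qy)_i=\gamma_iy_{i+1}$, with $\gamma_i>0$ and indices taken modulo $n$.

Take $c=0$ and $b=e$. If $u_i>0$, then both $y_i$ and $r_i$ are positive, which is impossible. So $u=0$, and strict complementarity requires

$$y_i>0\iff y_{i+1}=0\qquad\text{for all }i. \tag{8}$$

This cannot hold on an odd cycle. □

To recover the Goldman–Tucker theorem, let $M$ be skew-symmetric and let $(\bar x,\bar s)$ solve (LCP). Take a strictly complementary solution of (7) with $Q=M$, $c=q$ and $b>\bar x$. Then

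$$0=(y-\bar x)^TM(y-\bar x)=-\bar x^Tr-y^T\bar s-u^T(b-\bar x).$$

Hence $u=0$, and $y$ is a strictly complementary solution of (LCP).

### 5.3 Complexity of quasi-strict equilibria

In a *polymatrix game* on a graph, player $a$ chooses a point $x_a$ in a nonempty polytope $X_a$, given by linear inequalities. The player's cost is

$$x_a^T\Big(c_a+\sum_{b\text{ adjacent to }a}Q_{ab}x_b\Big).$$

An equilibrium is *quasi-strict* if each $x_a$ lies in the relative interior of the set of best replies. When the $X_a$ are simplices, this is Harsanyi's notion.

**Theorem 5.3** *Every polymatrix game on a bipartite graph has a quasi-strict equilibrium. For rational data, finding an exact one is PPAD-complete. The same holds for bimatrix games, and for two-player extensive games with perfect recall when strategies are given as realization plans.*

**Proof:** Place each polytope inside a simplex of the same dimension, which takes polynomial time. We may then assume that

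$$X_a=\{\xi\ge0:\ e^T\xi=1,\ G_a\xi\ge0\},$$

and that we know a point $x_a^\circ\in X_a$ with $x_a^\circ>0$ and $G_ax_a^\circ>0$.

Collect the data in block form as $Q,G,c,x^\circ$, and define $U$ by $(Ux)_a=e^Tx_a$. Adding a constant to all entries of a block $Q_{ab}$ or $c_a$ does not affect best replies. So we may assume that $Q\ge0$ and $c>Q^Tx^\circ$, still with $Q_{ab}=0$ for nonadjacent players.

Consider the LCP in the variables $(x,u,v)$ with slacks

$$s_x=c+Qx-G^Tu-U^Tv,\qquad s_u=Gx,\qquad s_v=Ux-e .$$

Its matrix is bipartite: put $x_a$ on the side of player $a$, and $u_a,v_a$ on the other side. It is copositive, since its quadratic form is $x^TQx$.

Let $(x,u,v)$ be a nonzero solution of the homogeneous problem. Multiplying its first slack by $x^\circ$ gives

$$u^TGx^\circ+e^Tv\le (x^\circ)^TQx .$$

Thus $x\ne0$ and $c^Tx-e^Tv>0$. So Theorem 5.1(i) provides a strictly complementary solution.

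At this solution, $v_a\,e^Tx_a=x_a^T(c+Qx)_a>0$. Hence $v_a>0$ and $x_a\in X_a$. The cost of any $\xi\in X_a$ is

$$v_a+\xi^T(s_x)_a+u_a^TG_a\xi .$$

The best replies are therefore the points of $X_a$ at which every inequality with a positive multiplier is tight. By strict complementarity, $x_a$ is such a point and satisfies all other inequalities strictly. So the equilibrium is quasi-strict.

Bimatrix games are a special case. So are two-player extensive games with perfect recall, through the sequence form [14], and these in turn include bimatrix games. In all three cases hardness follows from the PPAD-hardness of finding any equilibrium of a bimatrix game [6]. □

## 6 Rounding in the bipartite case

If $M$ is bipartite, put $(u_i,v_i)=(x_i,s_i)$ for $i\in I_1$, and $(u_i,v_i)=(s_i,x_i)$ for $i\in I_2$. The system $s=Mx+q$ splits into one system in $u$ and one in $v$. The two vectors can be rounded independently, so the weights $\omega$ are not needed. We only need a gap among the magnitudes, as in the layering of Vavasis and Ye [23].

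### 6.1 Rounding from approximate centers

**Theorem 6.1** *Let $M$ be bipartite and let $M,q$ be integral. Let $\Delta\ge1$ bound the absolute values of the subdeterminants of $M$, and put $\rho=2n\Delta\tau$, where $\tau\ge1$. Suppose that we are given $(x,s)\in P$ with*

$$\frac{\mu}{\tau}\,e\le xs\le\mu e,\qquad 0<\mu\le\rho^{-(n+1)} .$$

*Then a strictly complementary solution can be computed in $\mathcal O(n^3)$ arithmetic operations.*

**Proof:** Each of the two systems has the form $Au=b$, with integral data and with the subdeterminants of $A$ bounded by $\Delta$. Suppose that, for some $J\subseteq I$ and $0<\eta\le1/(2n\Delta)$, a nonnegative solution satisfies

$$u_j\le\eta\quad(j\in J),\qquad u_j\ge2n\Delta\eta\quad(j\notin J). \tag{9}$$

We first show how to compute a nonnegative solution whose zero set is exactly $J$.

Let $S$ index a maximal independent set of columns outside $J$. If $b$ were not in their span, then $(A_S,b)$ would have a nonzero integral minor of order $|S|+1$. Substituting $b=Au$ bounds this minor by $n\Delta\eta<1$, a contradiction. So $A_Sh=A_Ju_J$ is solvable, and Cramer's rule gives $\|h\|_\infty\le n\Delta\eta$. Set $u_J$ to zero and add $h$ to $u_S$. Gaussian elimination does this in $\mathcal O(n^3)$ operations.

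One of the $n+1$ open intervals $(\rho^{-k-1},\rho^{-k})$, $0\le k\le n$, contains no coordinate of $u$. For this $k$, put $J=\{j:u_j\le\rho^{-k-1}\}$. Then (9) holds for $u$ with $\eta=\rho^{-k-1}$. Moreover,

$$v_j\le\mu\rho^k\quad(j\notin J),\qquad v_j\ge\frac{\mu\rho^{k+1}}\tau=2n\Delta\,\mu\rho^k\quad(j\in J).$$

So (9) holds for $v$, with the set $I\setminus J$ and $\eta=\mu\rho^k$. The two rounded vectors have complementary supports. □

### 6.2 Nonlinear problems

Compactness can replace Cramer's rule. Consider two finite groups of players, each player having finitely many actions. Let $x$ and $y$ be the mixed strategy profiles of the two groups. Every action $j$ has a *regret* $r_j\ge0$, which is a continuous function of the profile of the other group only. At every profile, each player has an action of regret zero.

**Theorem 6.2** *Under these assumptions there is a profile in which an action has positive probability if and only if its regret is zero.*

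**Proof:** Let $I$ index all $n$ actions. For an action of the first group, let $u_j(x)$ be its probability and $v_j(y)$ its regret. For an action of the second group, let $u_j(x)$ be its regret and $v_j(y)$ its probability.

For every $\eta>0$ there is an $\eta'\in(0,\eta)$ with the following property. If $J\subseteq I$ and $u_j(x)\le\eta'$ for all $j\in J$, then some profile $x'$ satisfies

$$u_J(x')=0,\qquad\|u(x')-u(x)\|_\infty<\eta, \tag{10}$$

and likewise for $v$. Otherwise, take a convergent sequence of counterexamples with fixed $J$ and $\eta'\to0$. Its limit serves as $x'$ for all late terms, a contradiction.

Put $L=n+3$, $\eta_0=1/n$ and $\eta_{k+1}=\eta_k'$. Let $\varphi$ interpolate the values $\varphi(\eta_k)=\eta_{L-k}$, $0\le k\le L$, linearly, and extend it continuously by constants outside $[\eta_L,\eta_0]$.

As in Myerson's existence proof for proper equilibria [17], we use Kakutani's theorem. To a profile with regrets $r_j$, assign all profiles in which action $j$ has probability at least $\varphi(r_j)$, with equality if $r_j>0$. This set is convex. It is nonempty because $\varphi\le1/n$, and an action of regret zero can take the remaining probability. The correspondence has a closed graph, so it has a fixed point $(x,y)$.

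At the fixed point, for every $j$ and $1\le k\le L-1$,

$$u_j\ge\eta_k\iff v_j\le\eta_{L-k},\qquad u_j\le\eta_k\iff v_j\ge\eta_{L-k}.$$

One of the intervals $(\eta_{k+1},\eta_k)$, $1\le k\le n+1$, contains no $u_j$. For this $k$, let $J=\{j:u_j\le\eta_{k+1}\}$. Outside $J$ we have $u_j\ge\eta_k$ and $v_j\le\eta_{L-k}$. On $J$ we have $v_j\ge\eta_{L-k-1}$. Applying (10) to $u$ and to $v$ gives profiles $x',y'$ for which $u(x')$ has zero set exactly $J$, and $v(y')$ has zero set exactly $I\setminus J$. □

In a *finite game on a graph*, each player's payoff is an arbitrary function of that player's action and the actions of the neighbors.

**Corollary 6.1** *All finite games on a given graph have a quasi-strict equilibrium if and only if the graph is bipartite. Moreover, every finite two-player discounted stochastic game has a stationary equilibrium in which each player uses, in each state, exactly the optimal actions.*

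**Proof:** On a bipartite graph, the loss of an action relative to a best reply depends only on the other side. So Theorem 6.2 applies.

If the graph has an odd cycle, give each player on it the actions $0$ and $1$, and give the other players a single action. Player $i$ pays one unit if both $i$ and $i+1$ choose $1$. If $y_i$ is the probability of action $1$, then quasi-strictness implies (8), which is impossible.

In a stochastic game, treat each pair of a player and a state as a separate player. Against a stationary opponent, a player faces a discounted Markov decision problem. Let the regret of an action be its slack in the Bellman equation of that problem. It depends continuously on the opponent's strategy alone, and a stationary strategy that uses only actions of zero slack is optimal. Now apply Theorem 6.2. □

## 7 Concluding remarks

The partition $(B,N,T)$ is defined for every matrix once it is attached to a balanced flag. The class $T$ consists of the edges in the components of the level graph that contain an odd cycle, and each such cycle gives an odd pair of principal minors. Linear optimization and bimatrix games have strictly complementary solutions because their matrices admit no such pair.

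Two limits should be stated. First, we give no polynomial bound on the length of the path in Theorem 4.2. By Theorem 5.3, such a bound would solve every problem in PPAD in polynomial time. Nor do we improve the complexity of $P_*(\kappa)$ problems.

Second, the converse in Theorem 5.2 uses sign changes of rows. Without them there are further matrices with the same property. For example, if all principal minors of $-Q$ are nonnegative, then the matrix of (7) has no odd pair, and Theorem 5.1 applies. A characterization that respects signs remains open.
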